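# Life-Long Matrix Completion on Arbitrary Mixtures of Subspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an $m\times n$ matrix whose columns arrive one at a time and lie within distance $\epsilon$ of $h$ unknown subspaces of dimension $\tau$. The matrix may have full rank. Balcan and Zhang showed that the number of entries read per column can be governed by $\tau$ instead of the rank. They assume independent subspaces, and their algorithm takes time exponential in $\tau$ unless the dictionary has the restricted isometry property.

We give a polynomial-time algorithm that assumes nothing about the arrangement of the subspaces, the positions of the columns inside them, or the order of arrival. For any fixed $\gamma>0$, it measures $\widetilde O((h\tau)^{1+\gamma})$ columns in full. It completes every other column from $\mu\,\tau^{O(\log\tau)}\,\mathrm{polylog}(nh/\epsilon)$ entries, where $\mu$ is an incoherence parameter. The error is $\tau^{O(\log\tau)}\,\mathrm{polylog}(h/\epsilon)\cdot\epsilon$, and noise-free integer matrices are recovered exactly. The proof rests on an online covering theorem that holds for every sequence of vectors and for all $\tau$-dimensional subspaces at once. Under the hypergraph dense-versus-random conjecture, that theorem must lose at least a polynomial factor in $\tau$.

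## 1 Introduction

A life-long learner meets tasks one after another and uses their shared structure to make later tasks cheaper [BBV15]. In life-long matrix completion [BZ16], the tasks are the columns of a matrix. The learner reads a few entries of each column, and then either completes it or pays to read all of it. If the matrix has rank $r$, roughly $r$ entries per column suffice, up to incoherence and logarithmic factors [KS14, BZ16].

Over a long life, the rank is a poor measure of difficulty. Each new moving object or category of products contributes its own small subspace. After $h$ categories of dimension $\tau$, the rank can be $\min\{m,h\tau\}$, although each column has only $\tau$ degrees of freedom. A learner whose cost follows the rank becomes more expensive as it gains experience.

Balcan and Zhang addressed this by writing each new column as a combination of $\tau$ stored columns. Finding that combination is a sparse regression problem. Convex programming solves it under the restricted isometry property, but that property fails as soon as two stored columns are nearly parallel. The alternative is exhaustive search, in time $(h\tau)^{O(\tau)}$. We ask whether a polynomial-time learner can benefit from an *arbitrary* mixture of subspaces, and show that it can.

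**Our Contributions:**

- We give a polynomial-time online algorithm that groups stored vectors into blocks of size $D=\tau^{O(\log\tau)}\,\mathrm{polylog}(N/\epsilon)$. A vector is stored only if no existing block explains it. Among $N$ stored vectors, no $\tau$-dimensional subspace contains more than $\widetilde O(\tau N^\gamma)$. This holds for every input sequence (Theorem 1).
- We use it to complete arbitrary mixtures of subspaces in polynomial time, with bounded deterministic noise and outlier columns. The cost per column is polylogarithmic in the number of subspaces (Theorem 6). To our knowledge, earlier polynomial-time guarantees for worst-case mixtures were linear in that number.
- We show that block size $\tau^{1/\gamma-o(1)}$ is necessary for the covering problem, assuming a conjecture of Chlamtáč, Dinitz and Makarychev (Theorem 9).

The dependence on $\tau$ in our polynomial-time bound is quasi-polynomial. We obtain a polynomial dependence in slightly superpolynomial time (Corollary 8). We have not optimized the constants in the exponents, and they are large.

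## 2 Preliminaries

**Notations:** We write $M_{:t}$ for column $t$ of $M$, $\|\cdot\|_2$ for the Euclidean norm, and $\preceq$ for the semidefinite order. A *block* is a matrix $B$, possibly empty, whose columns are previously stored vectors. Given the noise level $\epsilon$, it defines
$$Q_B=(\epsilon^2I+BB^T)^{-1},\qquad \langle x,y\rangle_B=x^TQ_By,\qquad \|x\|_B^2=\langle x,x\rangle_B .$$
This norm measures how well $B$ explains a vector:
$$\epsilon^2\|y\|_B^2=\min_c\ \|y-Bc\|_2^2+\epsilon^2\|c\|_2^2. \tag{1}$$
Lemma 10 in Appendix A collects the elementary facts about these norms. Running times count arithmetic operations.

### 2.1 Problem Setup

The columns of a hidden matrix $L\in\mathbb R^{m\times n}$ have norm at most $1$ and arrive in arbitrary order. Each must be estimated before the next arrives. All but $s_0$ of them lie in a union of $h\ge1$ subspaces of dimension at most $\tau$. The subspaces may intersect or be arbitrarily close, and the columns need not be random or in general position. Upper bounds on the parameters are known to the learner.

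**Noise Models:** The learner has access to $M=L+E$, where $E$ is any fixed matrix with $\|E_{:t}\|_2\le\epsilon$ for all $t$. The $s_0$ exceptional columns of $L$ play the role of outliers.

**Incoherence:** Let $\mu_k(L)$ be the least $\mu\ge1$ such that every subspace $W$ spanned by at most $k$ columns of $L$ satisfies
$$\max_i\|P_We_i\|_2^2\le \mu k/m ,$$
where $P_W$ is the orthogonal projection onto $W$. Balcan and Zhang use this parameter with $k=\tau$. We need it for the larger value $k=D+1$, with the outliers included.

A bound on $\mu_k$ does not restrict the angles between columns. After a uniformly random rotation of $\mathbb R^m$, any matrix has $\mu_k=O(\log(mn))$ with high probability. This follows from the standard tail bound for a projected random unit vector and a union bound over rows and sets of columns.

**Sampling Model:** As in [BZ16], the learner may read uniformly random entries of the current column, and may then ask for the whole column.

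## 3 Main Results

We first show how to organize fully observed vectors into blocks. We then use the blocks to complete columns with missing entries.

### 3.1 Online Covering

Vectors in a common low-dimensional subspace cannot all be nearly orthogonal. We therefore route each vector to the *anchors* with which it is correlated, and recurse on the vectors received by each anchor. If some direction attracts too many vectors, we add it to a block $B$, which shrinks it in the norm $\|\cdot\|_B$.

The difficulty is the running time. If every vector is an anchor, the recursion branches $N$ ways at each step while the subproblems shrink only slowly. We avoid this by arranging the anchors in levels. High levels have many anchors, strict thresholds and very small subproblems. Low levels have few anchors, loose thresholds and larger subproblems. At every level, the branching is a fixed power of the shrinkage. A busy anchor drops to a lower level at a random time. After that, vectors correlated with it no longer load the anchors of its former level.

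Fix integers $\tau,R,N\ge2$ and reals $\gamma,\epsilon,\delta\in(0,1/2]$. The choice $R=2$ gives polynomial time. Set
$$\ell=\ln\frac{5N}{\epsilon^2\delta},\qquad J=\max\{1,\lceil\log_R\log_\tau N\rceil\},\qquad J_0=\min\{J,\lceil\log_R\tau\rceil\}.$$
The thresholds $\theta_0<\dots<\theta_J=1$ are
$$\theta_j=1-\frac{J-j}{2J}\quad(J_0\le j\le J),\qquad \theta_j=\theta_{J_0}(7\tau)^{j-J_0}\quad(0\le j<J_0).$$
The remaining parameters are
$$g=\frac{\theta_0}{8J},\quad G=\frac5g,\quad K=\left\lceil(R\ell G^5)^{2/\gamma}\right\rceil,\quad K_j=K^{R^{j-1}},\quad A_j=K^{3R^j},\quad D=A_0 .$$
Here $A_j$ is the budget of anchors at level $j$. Note that $A_j=K_j^{3R}$ and $A_{j-1}=K_j^3$. Since $280J\tau\le G\le80J(7\tau)^{J_0}$ and $J\le\ell$, we have
$$D=(R\,\tau^{J_0}\ell)^{O(1/\gamma)}. \tag{2}$$

We say that $B$ *covers* $y$ if $\|y\|_B\le G$. By (1), $y$ is then within $G\epsilon$ of the span of $B$.

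The algorithm maintains a tree. Each node has an integer capacity $C$, a block and a set of anchors. The block and the anchor set start empty, and the root has capacity $N$. An anchor is a fixed vector, and only its level changes.

---

**Algorithm 1: Inserting $y$ into a node with capacity $C$ and block $B$**

1. If $C\le D$, the node is a leaf. Append $y$ to $B$ and return.
2. Create the anchor $y/\|y\|_B$ at level $j_C=\min\{j:A_j\ge C\}$.
3. Give each anchor $v$ of the node the score $\sigma(v)=|\langle v,y\rangle_B|/\|y\|_B$.
4. Let $j$ be the least index such that some anchor of level at most $j$ has score at least $\theta_j$. Call $j$ the *level of $y$*, and put $b_j=\lceil C/K_j\rceil$.
5. For each anchor $v$ of level exactly $j$ with $\sigma(v)\ge\theta_{j-1}+g$:
   - (a) Insert $y$ into the child indexed by $(v,j)$. If this child does not exist, first create it with capacity $3Rb_j$.
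   - (b) If this child has now received $ib_j$ vectors for an integer $i$, toss *coin $i$*, which succeeds with probability $K_j^{\,i-3R}$.
   - (c) On success, drop $v$ to level $j-1$. If $j=1$, also append to $B$ the input from which $v$ was created.

The algorithm aborts instead of performing a drop that would bring the total number of anchors of this node that have reached level $j-1$ above $A_{j-1}$.

---

#### 3.1.1 Covering Guarantee

**Theorem 1 (Online Covering).** *Insert into the root at most $N$ vectors of norm at most $2$, each covered by no block of the tree when it arrives. The vectors may depend on earlier coin tosses. Then:*

1. *The tree has at most $N^{6R+2}$ nodes, every block has at most $D$ columns, and an insertion takes time $N^{O(R)}\mathrm{poly}(m)$.*
2. *The algorithm aborts with probability at most $\delta/2$.*
3. *If it does not abort, then for every subspace $U$ of dimension at most $\tau$, at most $\tau\ell N^\gamma$ of the inserted vectors are within distance $\epsilon$ of $U$.*

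**Proof of Theorem 1.** We begin with properties that hold in every run.

A vector entering a node has $\|y\|_B>G$. This includes newly created nodes, because the empty block gives the largest norm. Every anchor has $\|v\|_B\le1$, because norms decrease as $B$ grows.

An anchor of level $0$ has $\|v\|_B\le1/G<\theta_0$, since the input that created it is now a column of $B$. The anchor created in Step 2 has score $1$. Hence the level $j$ of $y$ satisfies $1\le j\le j_C$. Also $j_C\le J$, since $A_J\ge\tau^{R^J}\ge N$. The minimality of $j$ gives
$$\sigma(v)<\theta_{j-1}\quad\text{for every anchor $v$ of level less than $j$.} \tag{3}$$
Call an anchor that certifies Step 4 a *witness* for $y$. By (3), a witness has level exactly $j$. Since $\theta_j\ge\theta_{j-1}+g$, its child receives $y$.

Coin $3R$ always succeeds, so no node exceeds its capacity. For $1\le j\le j_C$ we have $C>A_{j-1}\ge K_j$. Since $K\ge36R^2$, a child of level $j$ has capacity
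$$3Rb_j\le 6RC/K_j\le C/\sqrt{K_j}. \tag{4}$$
There are at most $A_j$ children of level $j$. By induction, the subtree of a node of capacity $C$ has at most
$$1+\sum_jK_j^{3R}\big(C/\sqrt{K_j}\big)^{6R+2}=1+C^{6R+2}\sum_jK_j^{-1}\le C^{6R+2}$$
nodes. Blocks have at most $A_0=D$ columns by construction. This proves the first claim.

We next bound the probability of aborting. The following lemma shows that a vector correlated with many anchors must be correlated with one that has already dropped. Its bound does not depend on $m$, and it allows the norm to change adaptively. Put $a=2RG^2\ell$.

**Lemma 2.** *Suppose at most $N$ pairs $(v_k,Q_k)$ are presented adaptively, with $Q_1\succeq Q_2\succeq\dots\succ0$ and $v_k^TQ_kv_k\le1$. After it is presented, $v_k$ is marked with probability $q$ by a fresh coin. With probability at least $1-2e^{-a/2}$, the following hold for all $k$.*

*(a) At most $2(qk+a)$ of $v_1,\dots,v_k$ are marked.*

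*(b) Let $\theta\in[0,1]$, and let $z$ be any linear functional with $z(x)^2\le x^TQ_kx$ for all $x$. If $|z(v_i)|\le\theta$ for every marked $v_i$ with $i\le k$, then $|z(v_i)|\ge\theta+g$ for at most $4a/q$ indices $i\le k$.*

*Proof.* Let $X_k$ count the marks among the first $k$ vectors. Then $2^{X_k}(1+q)^{-k}$ is a nonnegative martingale with mean $1$. By the maximal inequality, it stays below $e^a$ except with probability $e^{-a}$. This gives (a).

For (b), fix $k,\theta,z$ as in the statement. Label an index $i\le k$ positive if $z(v_i)\ge\theta+g$, and negative if $v_i$ is marked. Leave the other indices unlabeled. Put $\bar v_i=(v_i,1)$, and define
$$\langle(x,s),(x',s')\rangle_i=x^TQ_ix'+ss',\qquad \bar z(x,s)=z(x)-(\theta+g/2)s .$$

Run the Perceptron from $w=0$. At step $i$, it predicts positive if and only if $\langle w,\bar v_i\rangle_i>0$. When it errs on a labeled index, it adds $\pm\bar v_i$ to $w$, with the sign of the label.

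Each error increases $\bar z(w)$ by at least $g/2$. It increases the current squared norm of $w$ by at most $2$, and the norms decrease with $i$. After $p$ errors,
$$pg/2\le\bar z(w)\le2\|w\|_k\le2\sqrt{2p}.$$
Thus $p\le32/g^2\le2G^2$.

A *script* is a set of at most $2G^2$ signed indices in $[N]$. There are at most $(2N+1)^{2G^2}\le e^{a/2}$ scripts. A script specifies updates to $w$ without reference to $z$. Say that it *flags* $i$ if $i$ is not in the script and the resulting prediction at $i$ is positive.

For a fixed script, whether $i$ is flagged is determined before the $i$-th toss. So the probability that it flags at least $\lceil a/q\rceil$ indices, and that the first $\lceil a/q\rceil$ of them are all unmarked, is at most $e^{-a}$. Except with probability $e^{-a/2}$, this happens for no script.

Now take the script consisting of the errors of the run above. Among the first $k$ indices, it flags no marked index, and it flags all but $2G^2$ of the positive ones. Hence there are at most $2G^2+a/q\le2a/q$ positive indices. Applying this to both $z$ and $-z$ proves (b). $\square$

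Number the nodes in order of creation. Fix a node, a level $j$ and an index $i\le3R$. Apply Lemma 2 to the anchors that toss coin $i$ at level $j$, each paired with the matrix $Q_B$ at the time of its toss. The marking probability is $q_i=K_j^{\,i-3R}$. The lemma fails for some such triple with probability at most
$$N^{6R+2}\cdot J\cdot3R\cdot2e^{-a/2}\le e^{11R\ell-RG^2\ell}\le\delta/2 .$$

Suppose it never fails. Fix a node and a level $j$, and let $n_i$ be the number of anchors that toss coin $i$. Since $n_1\le A_j$, we have $q_1n_1\le K_j$.

Consider a vector $y$ of level $j$, and apply Lemma 2(b) with $z(x)=\langle x,y\rangle_B/\|y\|_B$ and $\theta=\theta_{j-1}$. The norm condition holds because $Q_B$ only decreases. The condition on marked anchors is (3). So $y$ is sent to at most $4a/q_i$ anchors that have already tossed coin $i$.

An anchor receives $b_j$ vectors between consecutive tosses, and the node receives at most $C$ vectors in all. Therefore
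$$n_{i+1}\le\frac{4aC}{q_ib_j}\le\frac{4aK_j}{q_i},\qquad\text{so}\qquad q_{i+1}n_{i+1}\le4aK_j^2 .$$
By Lemma 2(a), the number of successful tosses at level $j$ is at most
$$\sum_{i=1}^{3R}2(q_in_i+a)\le30Ra\,K_j^2\le K_j^3=A_{j-1},$$
where we used $30Ra=60R^2G^2\ell\le K$. The abort condition is never met, which proves the second claim.

For the third claim, we show that the vectors near $U$ are captured by few children. We need a packing bound.

**Lemma 3.** *Let $u_1,\dots,u_p\in\mathbb R^\tau$ be unit vectors, and let $w_1,\dots,w_p$ have norm at most $1$. Suppose that $|w_i^Tu_i|\ge\alpha$ for all $i$ and $|w_i^Tu_k|\le\beta$ for all $k>i$, where $0<\beta<\alpha\le1$. Then $p\le(3/(\alpha-\beta))^\tau$. If $\alpha\ge2\tau\beta$, then also $p\le\tau\log_2(1/\beta)$.*

*Proof.* The $u_i$ have pairwise distances at least $\alpha-\beta$. Comparing volumes of balls gives the first bound.

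For the second, let $\Delta_i$ be the largest absolute determinant of $\tau$ vectors from $\{\beta e_1,\dots,\beta e_\tau\}\cup\{u_k:k\ge i\}$. Then $\Delta_{p+1}=\beta^\tau$ and $\Delta_1\le1$.

Expand $u_i$ in a basis attaining $\Delta_{i+1}$. Each basis vector has inner product at most $\beta$ with $w_i$ in absolute value. Hence some coefficient has absolute value at least $\alpha/(\tau\beta)\ge2$. Replacing that basis vector by $u_i$ gives $\Delta_i\ge2\Delta_{i+1}$, so $2^p\beta^\tau\le1$. $\square$

Fix $U$. Call a vector *near* if it equals $u+e$ with $u\in U$ and $\|e\|_2\le\epsilon$. Then $\|e\|_B\le1$ for every block. Define
$$\phi(B)=-\ln\det\big(\epsilon^2Q_B|_U\big),$$
where $Q_B|_U$ is the restricted quadratic form, written in an orthonormal basis of $U$. By Lemma 10, $0\le\phi(B)\le\tau\ell$. Moreover, if $B'$ extends $B$, then $\phi(B')\ge\phi(B)$ and
$$\|u\|_{B'}^2\ge e^{-(\phi(B')-\phi(B))}\|u\|_B^2\qquad(u\in U). \tag{5}$$

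Divide the near vectors received by an internal node into *epochs*, according to the value of $\lfloor G^2\phi(B)\rfloor$ on arrival. There are at most $G^2\tau\ell+1\le\ell G^3$ epochs. The block may change many times within an epoch, but the scores behave as though it were fixed.

**Lemma 4.** *Let $\langle\cdot,\cdot\rangle_*$ be the inner product at the last arrival of an epoch. Let $y=u+e$ belong to that epoch, and put $\hat u=u/\|u\|_*$. Every score computed for $y$ satisfies*
$$\big|\,\sigma(v)-|\langle v,\hat u\rangle_*|\,\big|\le g .$$

*Proof.* Let $B$ be the block when $y$ arrives. Put $\zeta=1/G$, $y'=y/\|y\|_B$ and $u'=u/\|y\|_B$. Recall that $\|v\|_*\le\|v\|_B\le1$. Since $\|y'-u'\|_B\le\zeta$, we have
$$|\langle v,y'\rangle_B-\langle v,u'\rangle_B|\le\zeta,\qquad 1-\zeta\le\|u'\|_B\le1+\zeta .$$
By (5), $\|u'\|_*^2\ge(1-\zeta^2)\|u'\|_B^2$. The Cauchy–Schwarz inequality for the semidefinite form $Q_B-Q_*$ now gives
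$$|\langle v,u'\rangle_B-\langle v,u'\rangle_*|\le\|v\|_B\cdot\zeta\|u'\|_B\le2\zeta .$$
Finally, $(1-\zeta)^2\le\|u'\|_*\le1+\zeta$, so $\|u'-\hat u\|_*\le2\zeta$. The three errors sum to at most $5\zeta=g$. $\square$

**Lemma 5.** *At an internal node, for each level $j$, there is a set of at most $(\ell G^5)^{R^{j-1}}$ children of level $j$ such that every near vector of level $j$ enters one of them.*

*Proof.* Consider the near vectors of level $j$ in one epoch. Let $y_1$ be the first, and let $v_1$ be a witness for it. In general, let $y_{i+1}$ be the first that enters none of the children $(v_1,j),\dots,(v_i,j)$, and let $v_{i+1}$ be a witness for it. A vector enters the child of its witness, so the $y_i$ appear in order of arrival. Suppose the process stops after $p$ steps. Then $p$ children capture all the vectors under consideration.

The score of $v_i$ for $y_i$ is at least $\theta_j$. For $k>i$, its score for $y_k$ is less than $\theta_{j-1}+g$. If $v_i$ still has level $j$ when $y_k$ arrives, this holds because $y_k$ was not sent to its child. If $v_i$ has dropped, it holds by (3).

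By Lemma 4, we may apply Lemma 3 in the Euclidean space $(U,\langle\cdot,\cdot\rangle_*)$, to the vectors $\hat u_i$ and the functionals $\langle v_i,\cdot\rangle_*$, with
$$\alpha=\theta_j-g,\qquad\beta=\theta_{j-1}+2g .$$

- If $j\le J_0$, then $\theta_j=7\tau\theta_{j-1}$ and $g\le\theta_{j-1}$. So $\alpha\ge6\tau\theta_{j-1}\ge2\tau\beta$, and $p\le\tau\log_2(1/g)\le G^2$.
- If $j>J_0$, then $\alpha-\beta\ge1/(8J)$, and $p\le(24J)^\tau\le G^\tau$. In this case $J_0=\lceil\log_R\tau\rceil$, so $\tau\le R^{j-1}$.

Multiplying by the number of epochs proves the lemma. $\square$

We now prove by induction that a node of capacity $C$ receives at most $\tau\ell C^\gamma$ near vectors.

At a leaf, a near vector $y=u+e$ has $\|u\|_B>G-1$ before it is appended, and $\|u\|_B\le2$ afterwards. By (5), it raises $\phi$ by at least $1$. So a leaf receives at most $\tau\ell$ near vectors.

At an internal node, Lemma 5, inequality (4) and the induction hypothesis bound their number by
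$$\sum_j(\ell G^5)^{R^{j-1}}\,\tau\ell\,\big(C/\sqrt{K_j}\big)^\gamma=\tau\ell C^\gamma\sum_j\big(\ell G^5K^{-\gamma/2}\big)^{R^{j-1}}\le\tau\ell C^\gamma\sum_{j\ge1}2^{-j}.$$
Applying this to the root proves the third claim, and with it Theorem 1. $\blacksquare$

Theorem 1 is related to robust subspace recovery, where one seeks a $\tau$-dimensional subspace containing a given fraction of the data. Hardt and Moitra [HM13] handle fractions above $\tau/m$, and give evidence that recovery is hard below that threshold. Bhaskara et al. [BCPV19] reach fractions of order $(\tau/m)^p$ in time $m^{O(p)}$, for constant $p$ and randomly perturbed data. Jia and Vijayaraghavan [JV26] treat constant $\tau$ by testing tuples of $\tau+1$ points. Theorem 1 relaxes the goal by allowing several larger subspaces. In return, it applies to arbitrary data with inlier fraction as small as $\tau\ell N^{\gamma-1}$, and it is online.

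Several ingredients come from earlier work.

- Clustering by thresholded correlations appears in [HB15]. Changing the geometry to expose such correlations goes back to Forster [For02], and Dvir, Saraf and Wigderson [DSW14] use this idea for clustering.
- Our norm and potential are those of online row sampling [CMP16]. The determinant exchange in Lemma 3 is the barycentric spanner argument [AK04].
- Lemma 2 adapts the reduction from mistake bounds to experts [BPS09], which [ABD+21] applies to adversarial sampling.
- The doubly exponential budgets resemble those in the spanner constructions of [EP04, TZ06].

### 3.2 Mixture of Subspaces with Missing Entries

To complete a column, we try ridge regression against every block, using only sampled rows. The noise may be concentrated on a few rows, so we repeat the experiment and require a majority to agree.

Given $\mu\ge\mu_{D+1}(L)$, put
$$k=D+1,\qquad d_0=\lceil8\mu k\ln(30k)\rceil,\qquad T=\left\lceil4\ln\frac{2nN^{6R+2}}{\delta}\right\rceil,\qquad\rho=60G\sqrt k\,\epsilon .$$
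For a multiset $\Omega$ of $d_0$ rows, write $\|x\|_\Omega^2=(m/d_0)\sum_{i\in\Omega}x_i^2$. The budget per column is $d=Td_0$. We assume $d<m$, since otherwise the budget pays for the entire column.

---

**Algorithm 2: Life-Long Completion for an Arbitrary Mixture of Subspaces**

Start with an empty root of capacity $N$. For each arriving column $y=M_{:t}$:

1. Draw $T$ independent multisets of $d_0$ uniformly random rows, and read those entries.
2. For each block $B$ and each multiset $\Omega$, find the minimizer $c$ of
$$f_\Omega(c)=\|y-Bc\|_\Omega^2+\epsilon^2\|c\|_2^2 .$$
If $f_\Omega(c)\le30G^2\epsilon^2$, this trial *proposes* $Bc$.
3. If, for some block, one proposal is within $2\rho$ of the proposals of more than $T/2$ of that block's trials, output it.
4. Otherwise read $y$ in full, output it, and insert it into the root by Algorithm 1. Stop if the root is already full.

---

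#### 3.2.1 Upper Bound

**Theorem 6 (Arbitrary Mixtures).** *In the setting of Section 2.1, let $N\ge2$ be the least integer with $N>s_0+h\tau\ell N^\gamma$. Then*
$$N=O\big(s_0+(h\tau\ell)^{1+2\gamma}\big),\qquad \ell=O\Big(\log\frac{(h+s_0)\tau}{\epsilon\delta}\Big).$$
*With probability at least $1-\delta$, Algorithm 2 measures fewer than $N$ columns in full and outputs every column of $L$ with $\ell_2$ error at most $D\epsilon$. It reads*
$$d=O\big(\mu RD\log D\,\log(nN/\delta)\big)$$
*entries of each remaining column, and spends time $N^{O(R)}\mathrm{poly}(m)$ per column.*

**Proof of Theorem 6.** We first analyze a single trial.

**Lemma 7.** *Fix a block $B$ and a column $y=x+e$, where $x=L_{:t}$. With probability at least $9/10$, a trial has both of the following properties.*

*(a) If $B$ covers $y$, the trial makes a proposal.*

*(b) Any proposal it makes is within $\rho$ of $x$.*

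*Proof.* Write $B=L_B+E_B$ for the clean and noisy parts of the block. Let $W$ be the span of $x$ and the columns of $L_B$, and let $c^*$ attain the minimum in (1). Each of the following fails with probability at most $1/30$.

- $f_\Omega(c^*)\le30\epsilon^2\|y\|_B^2$, by Markov's inequality.
- The squared $\Omega$-norms of $e$ and of the columns of $E_B$ sum to at most $30k\epsilon^2$, again by Markov's inequality.
- $\|w\|_\Omega^2\ge\|w\|_2^2/2$ for all $w\in W$, by Lemma 11.

Suppose all three hold. The first gives (a).

For (b), a proposal has $\|c\|_2^2\le30G^2$ and $\|y-Bc\|_\Omega\le\sqrt{30}\,G\epsilon$. The vector $w=x-L_Bc$ lies in $W$ and equals $(y-Bc)-(e-E_Bc)$. Thus
$$\|w\|_\Omega\le\sqrt{30}\,G\epsilon+\sqrt{30k}\,\epsilon\sqrt{1+\|c\|_2^2}\le36G\sqrt k\,\epsilon .$$
It follows that
$$\|x-Bc\|_2\le\sqrt2\,\|w\|_\Omega+\|E_Bc\|_2\le\big(36\sqrt2+\sqrt{30}\big)G\sqrt k\,\epsilon\le\rho .\qquad\square$$

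Call a trial *good* if it has both properties. The blocks are determined before the rows for the current column are drawn. By Hoeffding's inequality, more than half of the trials for a given block and column are good, except with probability $e^{-0.32T}$. A union bound over at most $nN^{6R+2}$ pairs shows that this always holds, except with probability $\delta/2$. For the analysis, stop the run at the first exception.

Any majority in Step 3 contains a good trial. The output of that step therefore has error at most $3\rho$, and $3\rho\le D\epsilon$ because $D\ge G^{60}$. The output of Step 4 has error at most $\epsilon$.

If a block covers $y$, all its good trials make proposals, and these lie within $2\rho$ of each other. Step 3 then succeeds. So only uncovered columns are inserted, and Theorem 1 applies.

Except with a further probability $\delta/2$, each of the $h$ subspaces accounts for at most $\tau\ell N^\gamma$ insertions. The total is at most $s_0+h\tau\ell N^\gamma<N$, so the root never fills.

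Finally, the minimality of $N$ gives either $N-1\le2s_0$ or $(N-1)^{1-\gamma}\le2h\tau\ell$. The bounds on $N$ and $\ell$ follow, since $1/(1-\gamma)\le1+2\gamma$. $\blacksquare$

**Corollary 8.** *Fix $\gamma$.*

1. *With $R=2$, the running time is polynomial and*
$$d=\mu\,\tau^{O(\min\{\log\tau,\ \log\log N\})}\,\mathrm{polylog}\frac{nN}{\epsilon\delta}.$$
2. *For any fixed integer $p\ge1$, one can achieve $d=\mu\,\mathrm{poly}\big(\tau,\log\frac{nN}{\epsilon\delta}\big)$ in time $N^{O(\min\{\tau,\log N\}^{1/p})}\mathrm{poly}(m)$ per column.*
3. *Suppose instead that $M=L$ has integer entries of absolute value at most $2^w$. Then it is recovered exactly under the same bounds, with $\log(1/\epsilon)$ replaced by $O(w+\log m)$.*

*Proof.* The first part follows from (2). For the second, take $R=\lceil\min\{\tau,\log_2N\}^{1/p}\rceil$, so that $J_0\le p$.

For the third, divide the matrix by $2^w\sqrt m$ and run the algorithm with $\epsilon=2^{-w-1}m^{-3/2}$. Since $D\le d<m$, every entry has error less than $1/2$ on the original scale. Rounding recovers it. $\square$

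The analysis also applies when no mixture is assumed. With $N=n$, on any incoherent matrix, no $\tau$-dimensional subspace contains more than $\tau\ell n^\gamma$ of the columns of $L$ that are measured in full. Thus any low-dimensional structure that recurs often enough is exploited, whatever the other columns do.

Table 1 compares our bounds with those of [BZ16].

**Table 1.** Life-long completion of $h$ subspaces of dimension $\tau$. Here $r\le\min\{m,h\tau\}$ is the rank. Incoherence, logarithmic and $\mathrm{poly}(m)$ factors are omitted.

| Method | Subspaces | Entries per column | Full columns | Time per column |
|---|---|---|---|---|
| Single subspace [BZ16] | arbitrary | $r$ | $r$ | polynomial |
| Exhaustive search [BZ16] | independent | $\tau^2$ | $r$ | $r^{O(\tau)}$ |
| Corollary 8(1) | arbitrary | $\tau^{O(\log\tau)}$ | $(h\tau)^{1+2\gamma}$ | polynomial |
| Corollary 8(2) | arbitrary | $\tau^{O(1)}$ | $(h\tau)^{1+2\gamma}$ | $N^{O((\log N)^{1/p})}$ |

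The offline version of our problem is known as high-rank matrix completion. Eriksson, Balzano and Nowak [EBN12] need only $O(\tau\log^2m)$ entries per column, under assumptions on the arrangement of the subspaces and the distribution of the columns. Ongie et al. [OWNB17] lift the columns to tensors of degree $p$. Their parameter count suggests that about $\tau h^{1/p}$ entries per column and $\tau^p$ columns per subspace suffice. That count anticipates our trade-off between entries and columns, but gives no worst-case algorithm. Fan and Udell [FU19] develop an online kernel method along the same lines.

For fully observed points, the problem is projective clustering. The bicriteria methods of Feldman and Langberg [FL11] keep the dimension at $\tau$, at a cost exponential in $\tau$. Testing coverage exactly and applying Theorem 1 with $R=2$ gives a different guarantee. In polynomial time, it produces at most $N^{14}$ subspaces of dimension at most $D$ whose union is within $G\epsilon$ of every point. Bhaskara and Tai [BT19] also obtain worst-case sparse representations, but their sparsity grows polynomially with the inverse accuracy, whereas ours grows polylogarithmically.

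#### 3.2.2 Lower Bound

We show that the factor $1/\gamma$ in the exponent of (2) is needed. The result concerns the covering problem, and does not rule out completion by other methods. We use the following conjecture.

**Conjecture (Hypergraph Dense versus Random [CDM17, Conjecture 1.5]).** *Fix an integer $r$ and constants $0<\beta<\alpha<r-1$, and let $\tau^{1+\beta}\le m^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes, with high probability, between these two kinds of $r$-uniform hypergraph on $m$ vertices:*

- *a random one, with edge probability $m^{1+\alpha-r}$;*
- *an arbitrary one in which some $\tau$ vertices induce average degree $\tau^\beta$.*

**Theorem 9 (Lower Bound on Block Size).** *Assume the conjecture. Fix $0<\gamma<1/2$ and $\kappa<1/\gamma$. No polynomial-time algorithm solves the following problem with high probability. Given $\tau$ and $N$ unit vectors, more than $\tau^2N^\gamma$ of which lie in some $\tau$-dimensional subspace, find one that is within $1/N$ of the span of at most $\tau^\kappa$ others, together with those others.*

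When $\tau\ge\ell$, Theorem 1 with $\epsilon=1/(GN)$ solves this problem with $D$ in place of $\tau^\kappa$.

*Proof.* We may increase $\kappa$, so assume $\kappa>2$. Choose $\kappa'\in(\kappa,1/\gamma)$, and put $\eta=1-\kappa/\kappa'$ and $\tau=\lfloor m^{1/\kappa'}\rfloor$. Choose a constant $\alpha$ so large that $(\alpha-2)/\kappa'>\gamma(\alpha+1)$. Put $\beta=\alpha-1$, and take an integer $r\ge4(\alpha+2)/\eta$. These parameters satisfy the conditions of the conjecture.

Given a hypergraph with $N$ edges, answer "dense" if $N\notin[m,m^{1+\alpha}]$. In the random case this has probability $o(1)$. Otherwise, run the supposed algorithm on the normalized incidence vectors of the edges. Answer "dense" if and only if it returns a valid solution.

In the dense case, a coordinate subspace of dimension $\tau$ contains $\tau^\alpha/r$ of the vectors. For large $m$ this exceeds $\tau^2N^\gamma$, so the algorithm succeeds.

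It remains to show that the random case has no solution with high probability. Let $p\le\tau^\kappa+1\le2m^{1-\eta}$. If $p$ edges cover fewer than $3rp/4$ vertices, then more than $rp/4$ positions in the list of their vertices repeat an earlier position. The expected number of such sets of edges is at most
$$2^{rp}\,m^{rp}\,(rp/m)^{rp/4}\,m^{(1+\alpha-r)p}\le\big(O(1/m)\big)^p .$$
Summing over $p$ shows that, with high probability, there is no such set.

We finish with the expansion argument of Berinde et al. [BGI+08]. Take a combination $\sum_ic_ix_i$ of at most $\tau^\kappa+1$ unnormalized incidence vectors, ordered by decreasing $|c_i|$. Let $a_i$ count the vertices of edge $i$ that occur in earlier edges. Expansion gives $\sum_{i\le q}a_i\le rq/4$ for every $q$. Summation by parts then gives
$$\Big\|\sum_ic_ix_i\Big\|_1\ge\sum_i(r-2a_i)|c_i|\ge\frac r2\sum_i|c_i| .$$
Hence each normalized vector is at Euclidean distance at least $\sqrt r/(2\sqrt m)>1/N$ from the span of any $\tau^\kappa$ others. The test distinguishes the two cases, contradicting the conjecture. $\blacksquare$

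## 4 Conclusions

A polynomial-time life-long learner can complete an arbitrary incoherent mixture of subspaces at a cost per column that is polylogarithmic in the number of subspaces. The number of columns it measures in full is nearly linear in the number of subspaces. It needs no independence, separation or distributional assumption.

Two questions remain open. The first is whether polynomial time permits block size $\mathrm{poly}(\tau)$, which would close the gap between Theorems 1 and 9. The second is whether the error can be reduced from $D\epsilon$ to $O(\epsilon)$ at a similar cost.

## A Facts on Block Norms

**Lemma 10.** *Let $B'$ extend $B$, and let $B'$ have at most $N$ columns, each of norm at most $2$. Let $\dim U\le\tau$.*

1. *$\frac1{5N}I\preceq Q_{B'}\preceq Q_B\preceq\epsilon^{-2}I$.*
2. *Every column $b$ of $B$ has $\|b\|_B\le1$.*
3. *Identity (1) holds.*
4. *$0\le\phi(B)\le\phi(B')\le\tau\ell$, and inequality (5) holds.*

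*Proof.* Fact 1 follows from $0\preceq BB^T\preceq B'B'^T\preceq4NI$. Fact 2 follows from $bb^T\preceq Q_B^{-1}$.

For Fact 3, the minimizer is $c=B^TQ_By$, with residual $\epsilon^2Q_By$. Substituting gives the value $\epsilon^2y^TQ_By$.

The bounds in Fact 4 follow from Fact 1. The eigenvalues of $Q_{B'}|_U$ relative to $Q_B|_U$ lie in $(0,1]$, and their product is $e^{-(\phi(B')-\phi(B))}$. Each is therefore at least this product, which is (5). $\square$

## B A Concentration Result

**Lemma 11.** *Let $W$ have dimension at most $k$, with $\|P_We_i\|_2^2\le\mu k/m$ for all $i$. Let $\Omega$ consist of $d_0$ independent uniform rows. Then $\|w\|_\Omega^2\ge\|w\|_2^2/2$ for all $w\in W$, except with probability $k\,e^{-d_0/(8\mu k)}$.*

*Proof.* We use the matrix Chernoff bound [Tro12]. Let $X_1,\dots,X_{d_0}$ be independent positive semidefinite matrices of order at most $k$, with $\|X_i\|\le\lambda$ and $\sum_i\mathbb EX_i=I$. Then
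$$\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le\tfrac12\Big]\le k\,e^{-1/(8\lambda)}.$$
Take $X_i=(m/d_0)\,\omega_i\omega_i^T$, where $\omega_i$ is the $i$-th sampled row of an orthonormal basis of $W$. The hypothesis holds with $\lambda=\mu k/d_0$. $\square$
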